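# Minimax Regret Bounds for the Bayes-Optimal Bandit Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Bayes-optimal policy for a bandit with $K$ arms and horizon $T$, and ask how much regret it suffers when the means are chosen by an adversary. Minimax duality shows that Bayesian bounds holding for all priors control the minimax regret, but it gives no guarantee for the policy obtained from a given prior. To our knowledge, near-minimax guarantees for that policy were known only for two arms. For Bernoulli and Gaussian rewards with standard independent priors, we prove that every Bayes-optimal policy has worst-case regret $O(\sqrt{KT\log\log T}\,\log T)$, uniformly in $K$ and $T$. It is therefore minimax optimal up to logarithmic factors. Some logarithmic factor is necessary: in the Gaussian case, with $K$ large and $T$ in a wide range, its worst-case regret is $\Omega(\sqrt{KT\log K})$. Both proofs apply a prior-independent bound on the minimum Bayesian regret at the posteriors reached during play, and pass to the worst case through an explicitly tilted prior.

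## I. Introduction

The finite-horizon bandit problem has an exact Bayesian solution. Once a prior is fixed, backward induction gives a policy with the largest expected reward [1]–[3]. In practice the prior is usually a convention, such as the uniform distribution on each mean. It is therefore important to know how this policy performs for every value of the means. The best worst-case regret that any policy can guarantee is of order $\sqrt{KT}$ [4]–[6].

Duality connects the Bayesian and the worst-case criteria. Following work on partial monitoring [7], Bongole et al. [8] show that the minimax regret of a reinforcement learning problem equals the supremum over priors of the minimum Bayesian regret (MBR). A bound on the MBR that holds for every prior thus becomes a frequentist bound. This conclusion concerns the value of the game. It leaves open whether the policy attaining the MBR for an ordinary prior is itself close to minimax.

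The closest result on this question is due to Lattimore [9]. For Gaussian rewards and a flat prior, he proves an $O(\sqrt{KT\log T})$ bound for the finite-horizon Gittins index heuristic, and he extends it to the Bayes-optimal policy when $K=2$. That heuristic is not Bayes-optimal in general. Other frequentist guarantees concern approximations of the optimal policy [10], [11], or Thompson sampling [12]. A positive answer is not automatic: in best-arm identification, the Bayes-optimal policy has suboptimal frequentist performance [13].

Exact Bayes-optimal policies have also been studied in more general models. Chen et al. [14] bound the regret in one environment by dividing the Bayesian regret by its prior mass. Fudenberg and He [15] show that the normalized regret of a patient Bayesian agent vanishes uniformly. They combine the optimality of continuations with a comparison of likelihoods, and our proof shares this outline. The difficulty here is the dependence on $K$. The logarithm of the likelihood ratio is of order $K\log T$, and paying this factor on an MBR of order $\sqrt{KT}$ leads to $K^{3/2}\sqrt T$. We need a Bayesian estimate on the scale of a single arm.

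We take from [8] the principle of deriving worst-case guarantees from MBR bounds that are uniform over priors, and we carry it out for a fixed policy. Our contributions are as follows. (i) We prove an exchange theorem that compares the Bayes-optimal policy with policies that simulate some arms and reuse the rounds saved. (ii) We construct a tilted prior under which the number of wasted rounds has a geometric tail, with a scale independent of $K$. (iii) We deduce that the Bayes-optimal policy is minimax optimal up to logarithmic factors for every number of arms. (iv) We show that it is not minimax optimal up to a constant.

## II. Notation and Preliminaries

We write $x^+=\max(x,0)$ and $\ell=\log T$, and we use fraktur letters for regrets. Probability and expectation at a fixed parameter $\theta$ are $\mathbb P^\theta$ and $\mathbb E^\theta$. When $\Theta$ is drawn from a prior $q$ we write $\mathbb P_q$ and $\mathbb E_q$, dropping $q$ when it is clear. The letter $C$ denotes a constant that may change between occurrences and depends only on the number $\kappa$ in Definition 4.

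We use Ville's inequality: a nonnegative supermartingale with initial value $v$ ever exceeds $y$ with probability at most $v/y$.

## III. Model and Definitions

There are $K\ge2$ arms with means $\theta\in\mathcal I^K$, and $\theta^*=\max_a\theta_a$. In round $t$ a possibly randomized policy selects an arm $A_t$ and observes a reward with law $\nu_{\theta_{A_t}}$. In the *Bernoulli model*, $\nu_x=\mathrm{Ber}(x)$ and $\mathcal I=(0,1)$, with the endpoints also allowed as true means. In the *Gaussian model*, $\nu_x=\mathcal N(x,1)$ and $\mathcal I=\mathbb R$.

Let $g_x$ be the density of $\nu_x$. Both models have the following properties.

- **(P1)** The average $\bar X_k$ of $k$ samples from $\nu_x$ satisfies $\mathbb P(\pm(\bar X_k-x)\ge r)\le e^{-kr^2/2}$ for $r\ge0$.
- **(P2)** The total variation distance between $\nu_x$ and $\nu_y$ is at most $|x-y|$.
- **(P3)** If $x\le y\le z$ in $\mathcal I$, then $\int (g_x/g_y)\,d\nu_z\le1$.

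Property (P3) holds because $g_x/g_y$ is nonincreasing and $\nu_z$ stochastically dominates $\nu_y$.

**Definition 1 (Regret).** The regret of a policy $\pi$ over $n$ rounds is
$$\mathfrak R_n(\pi,\theta)=\mathbb E^\theta\sum_{t=1}^n(\theta^*-\theta_{A_t}).$$

**Definition 2 (MBR and Bayes-Optimal Policy).** For a prior $q$ with finite means, the MBR is $\mathfrak F_n(q)=\inf_\pi\mathbb E_q\mathfrak R_n(\pi,\Theta)$. A policy is *Bayes-optimal* for $(q,n)$ if it always selects an arm that is optimal in the backward induction. Ties may be broken arbitrarily.

After any history, the continuation of such a policy attains the MBR for the current posterior and the remaining horizon. This is the only property of the policy that we use.

**Definition 3 (Minimax Regret and Worst-Case MBR).** We set $\mathfrak M=\inf_\pi\sup_{\mu\in[0,1]^K}\mathfrak R_T(\pi,\mu)$ and $\mathfrak F^*=\sup_q\mathfrak F_T(q)$, where $q$ ranges over priors on $[0,1]^K$.

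By (P2), the regret is bounded and continuous on the compact set $[0,1]^K$. Under these conditions, [8, Theorem 1] gives $\mathfrak M=\mathfrak F^*$. For $T\ge K$, this value is of order $\sqrt{KT}$ [4]–[6].

**Definition 4 (Regular Prior).** A prior $p$ is *$\kappa$-regular* if the means are independent and have densities $f_a$ on $\mathcal I$ satisfying
$$f_a\le\kappa,\qquad f_a\ge1/\kappa\ \text{ on }(0,1),\qquad \int|x|f_a(x)\,dx\le\kappa .$$

The uniform prior is $1$-regular and the standard Gaussian prior is $5$-regular. Every posterior of a product prior is again a product. We write $q_{a,k}$ for the posterior of arm $a$ given its first $k$ rewards.

The following bound holds for all priors, so it can be applied at any posterior that the policy reaches.

**Proposition 1.** *For every prior $q$ with finite means and every $n\ge K$,*
$$\mathfrak F_n(q)\le39\sqrt{Kn}+\sum_a\mathbb E_q[\Theta^*-\Theta_a].$$

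*Proof.* On every $1$-sub-Gaussian bandit, the MOSS policy [5] has regret at most $39\sqrt{Kn}+\sum_a(\theta^*-\theta_a)$ [6, Theorem 9.1]. Integrate this bound over $q$. ∎

## IV. Exchange and Transfer Theorems

This section provides two tools. The first extracts inequalities from Bayes optimality. The second converts them into statements at a fixed parameter.

### A. Exchange theorem for independent arms

Fix a product prior $q$ with finite means, a policy $\pi$ that is Bayes-optimal for $(q,n)$, and a set of arms $\mathcal L$. Let $N_{\mathcal L}$ be the number of pulls that $\pi$ makes in $\mathcal L$.

A *probe* is a sampling procedure of bounded length that pulls only arms outside $\mathcal L$ and then accepts or rejects. Let $\eta$ be the expected sum of $\Theta^*-\Theta_a$ over its pulls, and let $\mathrm{acc}$ be the event that it accepts. In the statement below, the probe and the run of $\pi$ are conditionally independent given $\Theta$.

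**Theorem 1.** *Every probe with $\mathbb P(\mathrm{acc})>0$ satisfies the following.*

1. *If $q'$ is the law of $\Theta$ given acceptance, then*
$$\mathbb E[\mathbf 1_{\mathrm{acc}}\,\mathfrak R_n(\pi,\Theta)]\le\eta+\mathbb P(\mathrm{acc})\,\mathfrak F_n(q').$$
2. *Let $B_1,\dots,B_{N_{\mathcal L}}$ be arms chosen from the probe's data, the complete history of $\pi$, and independent randomness. Put $\Theta'_a=\Theta_a$ for $a\notin\mathcal L$ and $\Theta'_a=\mathbb E\Theta_a$ for $a\in\mathcal L$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathrm{acc}}\Big(\sum_{i=1}^{N_{\mathcal L}}\Theta'_{B_i}-\sum_{t:A_t\in\mathcal L}\Theta_{A_t}\Big)\Big]\le\eta .$$

*Proof.* Consider a procedure that runs the probe and then a second stage of exactly $n$ rounds. Its first $n$ rounds form a valid policy, and every round has nonnegative regret. Hence
$$\mathbb E\,\mathfrak R_n(\pi,\Theta)\le\eta+\mathbb E[\text{regret of the second stage}].\tag{1}$$
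On rejection, the second stage will always be a fresh run of $\pi$. For part 1, on acceptance we run a Bayes-optimal policy for $(q',n)$. The contributions of rejection to the two sides of (1) cancel, which gives the claim.

For part 2, on acceptance we draw artificial means $\tilde\Theta_{\mathcal L}$ independently from their prior. We then simulate all $n$ steps of $\pi$. A request for an arm outside $\mathcal L$ is answered by a real pull. A request for $a\in\mathcal L$ is answered by an artificial sample from $\nu_{\tilde\Theta_a}$ and uses no round. The $N_{\mathcal L}$ rounds left at the end are spent on $B_1,\dots,B_{N_{\mathcal L}}$.

The prior is a product and the probe avoids $\mathcal L$. Therefore the probe's data, the vector $(\Theta_{\mathcal L^c},\tilde\Theta_{\mathcal L})$ and the simulated history have the same joint law as the probe's data, $\Theta$ and a real history. The real vector $\Theta_{\mathcal L}$ is independent of these three objects, so a final pull of $a\in\mathcal L$ earns $\mathbb E\Theta_a$ on average. The expected reward of the second stage thus exceeds that of $\pi$ by the left side of part 2. Now apply (1). ∎

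Interchange arguments are classical for Bayesian bandits [3]. What matters here is that the saved rounds are spent *after* the simulation, when everything that $\pi$ learns is available.

### B. Transfer theorem

The second part of the next theorem iterates a conditional bound, as in Khas'minskii's lemma [16]. The prior $\tilde p$ need not be the prior of the policy.

**Theorem 2.** *Fix a policy with horizon $T\ge2$, a parameter $\mu$ and a prior $\tilde p$. Let $\mathcal U_\delta=\{\theta:\|\theta-\mu\|_\infty\le\delta\}$.*

1. *Every event $\mathcal E$ determined by the history satisfies*
$$\mathbb P^\mu(\mathcal E)\le \mathbb P_{\tilde p}(\mathcal E)/\tilde p(\mathcal U_\delta)+T\delta .$$
2. *Suppose $\tilde p(\mathcal U_{T^{-2}})\ge T^{-5K}$, and let $j=\lceil25K\ell\rceil$. Let $Z_1,\dots,Z_j\in\{0,1\}$ be functions of the history with $\mathbb P_{\tilde p}(Z_i=1\mid Z_1,\dots,Z_{i-1})\le1/2$. Then*
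$$\mathbb P^\mu\Big(\sum_iZ_i\ge j-K\Big)\le 2/T .$$

*Proof.* Coupling the rewards round by round and using (P2) gives $\mathbb P^\mu(\mathcal E)\le\mathbb P^\theta(\mathcal E)+T\delta$ for $\theta\in\mathcal U_\delta$. Averaging over $\mathcal U_\delta$ proves part 1.

In part 2, we have $\mathbb E_{\tilde p}2^{\sum_iZ_i}\le(3/2)^j$. By Markov's inequality, the event has $\mathbb P_{\tilde p}$-probability at most $2^K(3/4)^j\le2^KT^{-7K}$. Apply part 1 with $\delta=T^{-2}$. ∎

Together with Schwartz's testing argument [17], this gives the posterior concentration that we need.

**Corollary 1.** *Let the prior be $\kappa$-regular, $\mu\in(0,1)^K$, $K\le T$ and $r_k=\sqrt{22\ell/k}$. With $\mathbb P^\mu$-probability at least $1-C/T$, for all $a$ and all $1\le k\le T$,*
$$V_{a,k}:=\int(|x-\mu_a|-2r_k)^+\,q_{a,k}(dx)\le T^{-4}.$$

*Proof.* Let $\mathcal G$ be the event that the average of the first $k$ rewards of arm $a$ is within $r_k$ of $\mu_a$. By (P1), $\mathbb P^\mu(\mathcal G^c)\le2T^{-11}$. Under any mean $x$ with $|x-\mu_a|>2r_k$, the event $\mathcal G$ has probability at most $T^{-11}$. Hence $\mathbb E_p[\mathbf 1_{\mathcal G}V_{a,k}]\le CT^{-11}$, and
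$$\mathbb P_p(\mathcal G,\ V_{a,k}>T^{-4})\le CT^{-7}.$$
Apply part 1 of Theorem 2 to this arm alone, with $\delta=T^{-4}$. It gives $\mathbb P^\mu(V_{a,k}>T^{-4})\le CT^{-3}$. A union bound over at most $T^2$ pairs completes the proof. ∎

## V. Bounds on the Worst-Case Regret

We now state the main results. For a true parameter $\mu$, let $M_\gamma$ count the rounds with $\mu^*-\mu_{A_t}\ge\gamma$.

**Theorem 3.** *In either model, let $p$ be $\kappa$-regular, $K\ge2$ and $T\ge16$, and let $\pi$ be Bayes-optimal for $(p,T)$. There is a constant $C$, depending only on $\kappa$, such that the following holds with $\Lambda=CK\log^2T\,\log\log T$. For every $\mu\in[0,1]^K$ and all $\gamma,y>0$,*
$$\mathbb P^\mu(M_\gamma\ge y)\le\frac{\Lambda}{\gamma^2y}.\tag{2}$$
*Consequently,*
$$\sup_{\mu\in[0,1]^K}\mathfrak R_T(\pi,\mu)\le4\sqrt{\Lambda T}=O\big(\sqrt{KT\log\log T}\,\log T\big).$$

**Theorem 4.** *Consider the Gaussian model with the standard Gaussian prior. If $K$ is sufficiently large and $K^2\le T\le\exp(K^{1/100})$, then every Bayes-optimal policy satisfies*
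$$\sup_{\mu\in[0,1]^K}\mathfrak R_T(\pi,\mu)\ge\frac1{100}\sqrt{KT\log K}.$$

By duality, Theorem 3 also bounds the cost of a wrong prior. Suppose $T\ge K$ and the means are drawn from any distribution on $[0,1]^K$, possibly correlated. The policy computed for $p$ then has Bayesian regret at most $C\log T\sqrt{\log\log T}\;\mathfrak F^*$.

Sections V-A to V-C prove Theorem 3. Inequality (2) is trivial if $T$ is bounded by a constant, if $K>T$, if $\gamma<4T^{-1/2}$, or if no arm has gap at least $\gamma$. We exclude these cases. We may also assume $\mu\in(0,1)^K$, since the boundary follows from (P2) by shrinking $\mu$ toward the center of the cube. Label a best arm as arm $1$, and set
$$\epsilon=\gamma/4,\qquad u=\mu_1-\epsilon,\qquad\lambda=\mu_1-3\epsilon .$$
Then $T^{-1/2}\le\epsilon\le1/4$ and $0<\lambda<u<\mu_1<1$.

### A. A test for the best arm

Let $\bar k$ be the least power of two that is at least $48\ell/\epsilon^2$. Put $I=1+\log_2\bar k$ and $h=2\log(2I)$. Then $h\le C\log\ell$, and $h\le\ell$ since $T$ is large.

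The test samples arm $1$. It rejects at the first $k\in\{1,2,4,\dots,\bar k\}$ with $\bar X_k<u-\sqrt{h/k}$, and it accepts if there is no such $k$. When the arm has mean $x$, let $\psi(x)$ be the acceptance probability and $\tau(x)$ the expected number of samples. We claim that
$$\psi(x)\ge\tfrac12\quad(x\ge u),\qquad\qquad(\lambda+\epsilon-x)^+\psi(x)\le\epsilon T^{-6},\tag{3}$$
$$\tau(x)\le\bar k,\qquad\qquad\tau(x)\le1+\frac{Ch}{(u-x)^2}\quad(x<u).\tag{4}$$

For $x\ge u$, (P1) bounds the rejection probability by $Ie^{-h/2}=1/2$. For $d=u-x>0$, the test survives a check at $k\ge4h/d^2$ with probability at most $e^{-kd^2/8}$. Surviving the check at $k$ costs at most $k$ more samples, so summing over dyadic $k$ gives (4). Finally, if $d\ge\epsilon$, the last check gives $d\,\psi(x)\le d\,T^{-6d^2/\epsilon^2}\le\epsilon T^{-6}$, which proves (3).

For a distribution $q_1$ of the mean of arm $1$, define
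$$\phi(x)=\tau(x)\Big(1+\frac{(\lambda-x)^+}{\epsilon}\Big),\qquad\Xi(q_1)=\frac{\int\phi\,dq_1}{q_1([u,\infty))}.$$
The quantity $\Xi$ is the cost of the test divided by the probability that the arm is good. It plays the role of the inverse probability of optimism in the analysis of Thompson sampling [12].

**Proposition 2.** *For all $y>0$,*
$$\mathbb P^\mu\Big(\sup_{k\ge0}\Xi(q_{1,k})>y\Big)\le \frac{C\ell h}{\epsilon^2y}.$$

*Proof.* Let $L_k(x)$ be the likelihood of the first $k$ rewards of arm $1$. We have $\phi\le\bar k$ on $[\lambda,\infty)$ and $f_1\ge1/\kappa$ on $[u,\mu_1]$. Jensen's inequality gives $1/\int_u^{\mu_1}L_k\le\epsilon^{-2}\int_u^{\mu_1}1/L_k$. Hence
$$\Xi(q_{1,k})\le\bar k+\frac{\kappa}{\epsilon^2}\int_{x<u}\int_u^{\mu_1}\phi(x)f_1(x)\frac{L_k(x)}{L_k(x')}\,dx'\,dx .$$
By (P3), the right side is a nonnegative supermartingale under $\mathbb P^\mu$. Its initial value is $\bar k+(\kappa/\epsilon)\int_{x<u}\phi f_1$.

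The interval $[\lambda,u)$ contributes at most $2\kappa\epsilon\bar k$ to this integral. For $d=u-x>2\epsilon$, (4) gives $\phi(x)\le C(d+h/d)/\epsilon$. Since $f_1$ is bounded and has a bounded first moment,
$$\int_{x<u}\phi f_1\le\frac C\epsilon\big(\ell+h\log(e/\epsilon)\big)\le\frac{C\ell h}{\epsilon}.$$
Ville's inequality completes the proof. ∎

### B. A Bayesian bound on the scale of one arm

Testing arm $1$ is expensive when another arm may be far better. In that situation, however, a round saved from a poor arm is correspondingly valuable. Both effects are measured by the weight
$$W=(\Theta^*-\lambda)^+,$$
which we absorb into the prior. We abbreviate $\psi(\Theta_1)$ to $\psi$.

**Proposition 3.** *Let $q$ be a product prior with finite means, let $n\le T$, and let $\pi$ be Bayes-optimal for $(q,n)$. Let $\mathcal L\subseteq\{2,\dots,K\}$ and let $m$ be an integer. Suppose that*

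- *(i) $64\,\Xi(q_1)\le m\le n$ and $n\ge10^6K\ell/\epsilon^2$;*
- *(ii) $\mathbb E_q(\Theta_a-\lambda)^+\le T^{-4}$ for all $a\in\mathcal L$;*
- *(iii) $\mathbb E_q(\lambda-\Theta_a)^+\le12\ell$ for all $a\ne1$.*

*Then*
$$\mathbb E_q\big[\psi W\,\mathbf 1\{N_{\mathcal L}\ge m\}\big]\le\tfrac12\,\mathbb E_q[\psi W].$$

*Proof.* We use the test as a probe in Theorem 1. Write $D=\mathbb E[\psi W]$ and $\alpha=q_1([u,\infty))$. Let $Y=(\max_{a\ne1}\Theta_a-\lambda)^+$, which is independent of $\Theta_1$.

*Step 1: the cost of the probe.* On $\{\Theta_1\ge u\}$ we have $\psi\ge1/2$ and $W\ge\max(Y,2\epsilon)$. Therefore
$$D\ge\frac\alpha4(\mathbb EY+\epsilon)\qquad\text{and}\qquad D\ge\alpha\epsilon\ge\frac\epsilon T .$$
The last inequality uses $\phi\ge1$, which gives $\alpha\ge1/\Xi(q_1)$. Since $\Theta^*-\Theta_1\le Y+(\lambda-\Theta_1)^+$,
$$\eta\le(\mathbb EY+\epsilon)\,\mathbb E\phi(\Theta_1)\le4\,\Xi(q_1)D\le\frac{mD}{16}.\tag{5}$$
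Also $W\ge\epsilon-(\lambda+\epsilon-\Theta_1)^+$, so (3) gives
$$\epsilon\,\mathbb E\psi\le D+\epsilon T^{-6}\le2D.\tag{6}$$

*Step 2: the value of a saved round.* We have
$$\sum_a(\Theta^*-\Theta_a)\le KW+\sum_a(\lambda-\Theta_a)^+ .$$
Apply Proposition 1 to $q'$, the law of $\Theta$ given acceptance. By independence, (iii), (3), (6) and (i),
$$\mathbb E[\psi]\,\mathfrak F_n(q')\le D\Big(\frac{78\sqrt{Kn}}{\epsilon}+K+\frac{24K\ell}{\epsilon}+1\Big)\le\frac{nD}{8}.$$
Let $J$ be the arm that $\pi$ pulls in a uniformly random round. Part 1 of Theorem 1 and (5) give
$$\mathbb E[\psi\,(\Theta^*-\Theta_J)]=\frac1n\,\mathbb E[\psi\,\mathfrak R_n(\pi,\Theta)]\le\frac{3D}{16}.\tag{7}$$

*Step 3: the exchange.* Put
$$\xi=(\lambda-\Theta_1)^++\sum_{a\in\mathcal L}(\Theta_a-\lambda)^+ .$$
By (3), (ii), independence and (6),
$$\mathbb E[\psi\xi]\le\epsilon T^{-6}+KT^{-4}\,\mathbb E\psi\le3T^{-5/2}D.\tag{8}$$

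Let $J'=J$ if $J\notin\mathcal L$, and $J'=1$ otherwise. On $\mathcal E=\{N_{\mathcal L}\ge m\}$, take $m$ of the arms $B_i$ equal to $J'$. Take all other $B_i$, on or off $\mathcal E$, equal to arm $1$.

For $a\in\mathcal L$ we have $\Theta_1-\Theta_a\ge-\xi$ and $\Theta_a\le\lambda+\xi$. We also have $\Theta_{J'}\ge\Theta_J-\xi$ and $\Theta^*-\lambda\ge W-\xi$. Hence
$$\Theta_{J'}-\Theta_a\ge W-(\Theta^*-\Theta_J)-3\xi .$$
Pairing each $B_i$ with one pull in $\mathcal L$ yields
$$\sum_i\Theta_{B_i}-\sum_{t:A_t\in\mathcal L}\Theta_{A_t}\ge mW\mathbf 1_{\mathcal E}-m(\Theta^*-\Theta_J)-3n\xi .$$
None of these variables depends on the probe's data, so $\mathbf 1_{\mathrm{acc}}$ may be replaced by $\psi$ in part 2 of Theorem 1. Dividing by $m$ and using (5), (7) and (8),
$$\mathbb E[\psi W\mathbf 1_{\mathcal E}]\le\frac D{16}+\frac{3D}{16}+9T^{-3/2}D\le\frac D2 .\qquad∎$$

### C. Proof of the upper bound

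Define the tilted prior
$$\tilde p(d\theta)\propto\psi(\theta_1)(\theta^*-\lambda)^+\,p(d\theta).$$
Its normalizing constant is at most $K\kappa$, and the weight is at least $\epsilon$ on $\mathcal U_{T^{-2}}$. Thus
$$\tilde p(\mathcal U_{T^{-2}})\ge\frac{\epsilon}{K\kappa}(\kappa T^2)^{-K}\ge T^{-5K}.$$
If the policy's posterior after some history is $q$, then the posterior under $\tilde p$ is proportional to $\psi Wq$. Proposition 3 therefore bounds a conditional probability under $\mathbb P_{\tilde p}$.

Call an arm *mature* if its true gap is at least $\gamma$ and it has already been pulled at least $k_0=\lceil88\ell/\epsilon^2\rceil$ times. Fix an integer $m\ge1$. Divide time into consecutive blocks, each ending as soon as it contains $m$ pulls of mature arms.

Call a history *good* if conditions (i)–(iii) hold for its posterior and remaining horizon, with $\mathcal L$ the set of currently mature arms. Let $Z_i=1$ if block $i$ starts at a good history, is completed, and all its $m$ mature pulls are of arms that were mature at its start. Otherwise let $Z_i=0$.

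The variables $Z_1,\dots,Z_{i-1}$ are determined when block $i$ starts. By Proposition 3, the hypothesis of part 2 of Theorem 2 holds. With $j=\lceil25K\ell\rceil$, we obtain
$$\mathbb P^\mu\Big(\sum_{i\le j}Z_i\ge j-K\Big)\le2/T.\tag{9}$$

Let $n_0=\lceil10^6K\ell/\epsilon^2\rceil$. Suppose that $M_\gamma\ge Kk_0+jm+n_0$, that $\sup_k\Xi(q_{1,k})\le m/64$, and that the event of Corollary 1 holds. Then the first $j$ blocks are completed, and each starts at a good history:

- Condition (i) holds because at least $m+n_0$ rounds remain.
- Condition (ii) holds because a mature arm with $k$ pulls satisfies $\mu_a+2r_k\le\mu_1-4\epsilon+\epsilon=\lambda$.
- Condition (iii) holds because the expectation is at most $1+\kappa$ for an unpulled arm and at most $2+2r_1$ for any other arm.

Each arm matures at most once, so at most $K$ of these blocks have $Z_i=0$. Hence the event in (9) occurs. Combining (9), Proposition 2 and Corollary 1 gives
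$$\mathbb P^\mu(M_\gamma\ge Kk_0+jm+n_0)\le\frac{C\ell h}{\epsilon^2m}+\frac CT .$$

It suffices to prove (2) for $\Lambda/\gamma^2<y\le T$. If the constant in $\Lambda$ is large enough, then $Kk_0+n_0\le y/2$, and $m=\lfloor y/(2j)\rfloor$ is at least $y/(4j)$. With this $m$, the last display is at most $CK\ell^2h/(\epsilon^2y)$, which proves (2).

Finally, put $\gamma_0=\sqrt{\Lambda/T}$. Integrating (2) over $0<y\le T$ gives
$$\mathbb E^\mu M_\gamma\le\frac{\Lambda}{\gamma^2}\Big(1+2\log\frac{\gamma}{\gamma_0}\Big)\qquad(\gamma\ge\gamma_0).$$
Therefore
$$\mathfrak R_T(\pi,\mu)=\int_0^\infty\mathbb E^\mu M_\gamma\,d\gamma\le T\gamma_0+\frac{3\Lambda}{\gamma_0}=4\sqrt{\Lambda T}.$$
This proves Theorem 3. ∎

### D. Proof of the lower bound

We give an instance on which the posterior remains almost certain that some lightly sampled arm beats the true best arm. Theorem 1 then prevents the policy from settling on the best arm. Throughout, $K$ is sufficiently large and $\ell\le K^{1/100}$. Set
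$$z=\tfrac14\sqrt{\log K},\qquad\Delta=\frac z5\sqrt{\frac K{3T}},\qquad\mu=(\Delta,0,\dots,0),\qquad m=\Big\lceil\frac{8K^{-0.13}}{\Delta^2}\Big\rceil .$$

After $k$ pulls with reward sum $S_{a,k}$, arm $a$ has posterior $\mathcal N(\bar\theta_a,\sigma_a^2)$, where $\bar\theta_a=S_{a,k}/(k+1)$ and $\sigma_a^2=1/(k+1)$. In this subsection, a history is *good* if

- (a) the remaining horizon $n$ is at least $T/4$, and $\bar\theta_a\ge-\ell$ for all $a$;
- (b) arm $1$ has been pulled at least $T/8$ times, and $\bar\theta_1\le2\Delta$;
- (c) there is a set $\mathcal S$ of $\lceil K^{1/5}\rceil$ arms $a\ne1$ with $z\sigma_a\ge5\Delta$ and $\bar\theta_a\ge-z\sigma_a$.

In Steps 1 and 2 we fix a good history and work under its posterior $q$. Let $N_1$ count the future pulls of arm $1$, and redefine $W=\Theta^*-\Theta_1$ and $D=\mathbb EW$.

*Step 1: a better arm is cheap to find.* For $a\in\mathcal S$,
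$$\mathbb P(\Theta_a\ge z\sigma_a)\ge\mathbb P(\mathcal N(0,1)\ge2z)\ge K^{-1/7}.$$
By independence,
$$\mathbb P\big(\max_{a\in\mathcal S}\Theta_a<5\Delta\big)\le\exp(-K^{2/35})\le T^{-20}.$$
Since $\mathbb P(\Theta_1\le2\Delta)\ge1/2$, it follows that $D\ge\Delta$, and that $D\ge0.3K^{-1/7}z\sigma_a$ for $a\in\mathcal S$. One pull of $a\in\mathcal S$ thus has expected regret
$$D+\bar\theta_1-\bar\theta_a\le7K^{1/7}D .$$

Consider the probe that pulls each arm of $\mathcal S$ exactly $\lceil160\ell/\Delta^2\rceil$ times and always accepts. It has $\eta\le CK^{12/35}\ell D/\Delta^2$. Let $B$ be its empirically best arm, and put
$$\xi=(4\Delta-\Theta_B)^++(\Theta_1-3\Delta)^+ ,$$
so that $\Theta_B-\Theta_1\ge\Delta-\xi$.

The first term of $\xi$ vanishes unless $\max_{\mathcal S}\Theta_a<5\Delta$ or some empirical mean errs by more than $\Delta/2$. This has probability at most $T^{-18}$, and by (c) the term has second moment at most $T^2$. By the Cauchy–Schwarz inequality, its mean is at most $T^{-8}$. The second term has mean at most $e^{-K/2}$, because $\sigma_1\le\Delta/\sqrt K$. Hence $T\,\mathbb E\xi\le1$.

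Part 2 of Theorem 1, with $\mathcal L=\{1\}$ and all $B_i=B$, gives $\Delta\,\mathbb EN_1\le\eta+1$. Therefore
$$\mathbb EN_1\le K^{0.36}D/\Delta^3.\tag{10}$$

*Step 2: an exchange at no cost.* Now use the empty probe, which always accepts and has $\eta=0$. Again take $\mathcal L=\{1\}$, and let $J$ be the arm pulled in a uniformly random future round. On $\mathcal E=\{N_1\ge m\}$, take $m$ of the $B_i$ equal to $J$. Take all other $B_i$ equal to arm $1$. Then
$$\sum_i\Theta'_{B_i}-N_1\Theta_1\ge m\mathbf 1_{\mathcal E}(\Theta_J-\Theta_1)-N_1|\Theta_1-\bar\theta_1| .$$
Since $\mathbb E[\Theta^*-\Theta_J]=\mathfrak F_n(q)/n$, part 2 of Theorem 1 gives
$$\mathbb E[W\mathbf 1_{\mathcal E}]\le\frac{\mathfrak F_n(q)}n+\frac1m\,\mathbb E\big[N_1|\Theta_1-\bar\theta_1|\big].$$

By Proposition 1, (a), (b) and $T\ge K^2$,
$$\frac{\mathfrak F_n(q)}n\le78\sqrt{\frac KT}+\frac{4K(3D+\ell)}T\le\frac D8 ,$$
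where we used $D\ge\Delta$ and $\Delta/\sqrt{K/T}\to\infty$. By a Gaussian tail bound and (10),
$$\mathbb E\big[N_1|\Theta_1-\bar\theta_1|\big]\le3\sigma_1\sqrt\ell\;\mathbb EN_1+T^{-3}\le\frac{K^{-0.13}D}{\Delta^2}\le\frac{mD}8 .$$
Thus $\mathbb E[W\mathbf 1_{\mathcal E}]\le D/4$. Using $\Delta\le D$ once more,
$$\mathbb E[(W+\Delta/4)\mathbf 1_{\mathcal E}]\le\tfrac12\,\mathbb E[W+\Delta/4].\tag{11}$$

*Step 3: transfer to $\mu$.* Let
$$\tilde p(d\theta)\propto(\theta^*-\theta_1+\Delta/4)\,p(d\theta).$$
Its normalizing constant is at most $2K+1$, so $\tilde p(\mathcal U_{T^{-2}})\ge T^{-5K}$.

Starting after the first $\lceil T/8\rceil$ pulls of arm $1$, divide time into blocks, each ending at its $m$-th pull of arm $1$. Let $Z_i$ indicate that block $i$ starts at a good history and is completed. By (11) and Theorem 2, with $j=\lceil25K\ell\rceil$,
$$\mathbb P^\mu(Z_1=\dots=Z_j=1)\le2/T.\tag{12}$$

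It remains to check that histories are good under $\mathbb P^\mu$. Call an arm $a\neq1$ *typical* if $S_{a,k}\ge-z\sqrt{k+1}$ for all $k\le T$. The Gaussian maximal inequality on each dyadic range of $k$ shows that an arm is atypical with probability at most
$$2\ell e^{-z^2/4}=2\ell K^{-1/64}=o(1).$$
By Markov's inequality, with probability $1-o(1)$ at most $K/4$ arms are atypical.

At every time, at least $K/2$ arms have been pulled at most $2T/K$ times, and these arms satisfy $z\sigma_a\ge5\Delta$. Hence (c) holds at all times with probability $1-o(1)$. By (P1) and a union bound, with probability $1-o(1)$ we also have $\bar\theta_a\ge-\ell$ at all times, and $\bar\theta_1\le2\Delta$ whenever arm $1$ has at least $T/8$ pulls.

Finally, $jm\le CK\ell+C\ell K^{-0.13}T=o(T)$. If arm $1$ is pulled at least $T/2$ times, then the first $j$ blocks are completed with at least $T/4$ rounds remaining. On the events above, this implies $Z_1=\dots=Z_j=1$. By (12), arm $1$ is pulled fewer than $T/2$ times with probability $1-o(1)$. Therefore
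$$\mathfrak R_T(\pi,\mu)\ge(1-o(1))\frac{\Delta T}2=(1-o(1))\frac{\sqrt{KT\log K}}{40\sqrt3}.$$
This proves Theorem 4. ∎

## VI. Conclusion

The exact Bayes-optimal policy for a regular product prior is minimax optimal up to logarithmic factors, for any number of Bernoulli or Gaussian arms. In the Gaussian model it is not minimax optimal up to a constant. Both results follow from a prior-independent bound on the MBR and the optimality of continuations, without solving the dynamic program.

When $T\ge K^2$ is polynomial in $K$, our two bounds differ by a factor of order $\sqrt{\log T\log\log T}$. Closing this gap remains open, as do a lower bound for Bernoulli rewards and an extension to correlated priors.
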